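# Summing Before Estimating: A Short Proof that FireFlow Is Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

FireFlow (Deng et al., 2024) solves the rectified flow ODE by a midpoint method whose predictor reuses the velocity of the previous step. Its main theorem gives a global error of $\mathcal O(\Delta t^2)$, provided that the reused velocity is accurate to $\mathcal O(\Delta t)$. This paper gives a shorter proof that needs no such proviso. Once the solver is unrolled, every point it computes is a quadrature sum with positive weights. One running sum then bounds all the errors and obeys a one-line recursion. The proof cites no convergence theorem, has explicit constants, and holds on every time grid.

## 1. Introduction

Sampling from a rectified flow and inverting it both require solving an ODE whose right-hand side is a large network. The midpoint method has order two but calls the network twice per step. FireFlow (Deng et al., 2024) replaces one of these calls by a stored velocity. Theorem 4.2 of that paper states that the order is still two.

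The original argument has three stages. It first bounds the error of the stored velocity, using a Taylor expansion in space and time, a recursion and a geometric series. It then matches two more expansions to obtain a third-order local error. Finally it passes to the global error by counting steps, leaving the standard estimate for error propagation to the reader.

We sum the steps first and estimate afterwards. The stored velocity already occurs in the sum, so reusing it only enlarges one weight. What remains is the error of midpoint quadrature and one scalar inequality. The bound on the stored velocity becomes a corollary. Table 1 compares this proof with the original one and with the textbook route through multistep methods (Section 2.3). The whole proof is in Appendices A.1 and A.2.

**Table 1.** Three routes to the second-order bound.

| | Deng et al. | Multistep route | This paper |
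|---|---|---|---|
| Lemma on the reused velocity | needed | none | none |
| Expansion of the field in $(X,t)$ | yes | no | no |
| Starting step | not discussed | separate estimate | no separate estimate |
| Error recursions | one for reuse, and an implicit global one | two-step, with forcing term | one-step, homogeneous |
| Time grids | uniform | bounded step ratios | all |

## 2. Preliminaries and related works

### 2.1. Rectified Flow

A rectified flow (Liu et al., 2023) moves a point $X_0\in\mathbb R^d$ along the solution of

$$x'(t)=v(x(t),t),\qquad x(0)=X_0,\qquad 0\le t\le T,\tag{1}$$

where $v$ is a learned velocity field. The reverse pass has the same form with the field $-v(X,T-t)$, so one direction suffices.

Fix a grid $0=t_0<\dots<t_N=T$. Write $h_n=t_{n+1}-t_n$ for the steps, $m_n=t_n+h_n/2$ for the midpoints, and $h=\Delta t=\max_n h_n$. We set $m_{-1}=0$ and $h_N=0$. Sums over $j<n$ start at $j=0$.

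### 2.2. Velocity Reuse

FireFlow starts from $k_{-1}=v(X_0,0)$ and computes, for $0\le n<N$,

$$Y_n=X_n+\tfrac{h_n}{2}k_{n-1},\qquad k_n=v(Y_n,m_n),\qquad X_{n+1}=X_n+h_nk_n.\tag{2}$$

These are Equations (10)–(12) of Deng et al., with the initialization of their Algorithm 1. Their reused velocity $\hat v_\theta$ is $k_{n-1}$. Their Theorem 4.2 asserts that $\|X_n-x(t_n)\|=\mathcal O(h^2)$ for smooth bounded $v$, under the proviso

$$\|k_{n-1}-v(X_n,t_n)\|=\mathcal O(h).\tag{3}$$

The proviso is the subject of their Proposition 4.1.

Zhao et al. (2024) had earlier reused a velocity in Heun's method and proved order two for that scheme. Later solvers for flow models use Adams formulas (Ma et al., 2025; Roy & Nair, 2026) or cache a spherically corrected velocity (Duan et al., 2026).

### 2.3. Convergence Proofs

Classical theory gives a second route to the theorem. Eliminating $k_{n-1}$ from (2) yields

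$$Y_n=X_n+\frac{h_n}{2h_{n-1}}(X_n-X_{n-1}),\qquad n\ge1.$$

On a uniform grid, (2) is therefore the one-leg form (Dahlquist, 1983) of the two-step Adams–Bashforth method. One can estimate the local defect and the starting error, and then run the stability argument for multistep methods (Dahlquist, 1956; Hairer et al., 1993, Chapter III). On other grids the ratio $h_n/h_{n-1}$ enters the usual Lipschitz estimate. Such ratios are commonly assumed to be bounded, as in Roy & Nair (2026).

We borrow instead the standard argument for direct quadrature methods for Volterra integral equations: bound the error of the whole quadrature, then use a discrete Gronwall inequality (Linz, 1985; see also van der Houwen & te Riele, 1985). The running sum below is the usual device for proving that inequality. Our contribution is the observation that FireFlow's query points $Y_n$ form such a method, so that velocity reuse needs no analysis of its own. We know of no earlier proof of the theorem along these lines.

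## 3. Motivation

Unrolling (2) gives

$$X_n=X_0+\sum_{j<n}h_jk_j,\qquad Y_n=X_0+\sum_{j<n}h_jk_j+\tfrac{h_n}{2}k_{n-1}.\tag{4}$$

**Connection to Quadrature:** Suppose that each $k_j$ were the true velocity $u_j:=x'(m_j)$. The first sum would be the composite midpoint rule for $\int_0^{t_n}x'$. The second would extend it to $m_n$ by one rectangle. Both rules have order two.

**Proposition 3.1.** *Let $x\in C^3([0,T];\mathbb R^d)$ satisfy $x(0)=X_0$, $\|x''\|\le A$ and $\|x'''\|\le B$. Put $C=A/2+BT/24$. Then*

$$x(t_n)=X_0+\sum_{j<n}h_ju_j+r_n,\qquad x(m_n)=X_0+\sum_{j<n}h_ju_j+\tfrac{h_n}{2}u_{n-1}+\tilde r_n,\tag{5}$$

*where $\|r_n\|\le Ch^2$ for $0\le n\le N$ and $\|\tilde r_n\|\le Ch^2$ for $0\le n<N$.*

**Implication.** The extra rectangle uses an outdated velocity and costs $\mathcal O(h^2)$. Each sum contains at most one such rectangle, however many steps have been taken.

## 4. Method

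**The Remaining Difficulty:** The solver evaluates $v$ at $Y_n$ instead of $x(m_n)$. Errors in position thus cause errors in velocity, which feed into later positions.

**One Running Sum:** Formulas (4) and (5) have the same weights, and the weight of index $j\ge0$ never exceeds $w_j:=h_j+h_{j+1}/2$. The errors of $X_n$ and $Y_n$ are therefore both at most

$$S_n:=Ch^2+\sum_{j<n}w_j\|k_j-u_j\|.\tag{6}$$

A Lipschitz bound on $v$ controls the next term of this sum by the sum itself. This gives the main result.

**Theorem 4.1.** *Let $v$ be $C^2$ on $\mathbb R^d\times[0,T]$ with $\|v\|\le M$, and let $x$ solve (1). Let $L$ be the maximum of $\|\partial_Xv\|$ over $\|X-X_0\|\le MT$ and $0\le t\le T$. Put $A=\max\|x''\|$ and $B=\max\|x'''\|$. On every grid, all the errors $\|X_n-x(t_n)\|$ and $\|Y_n-x(m_n)\|$ of the solver (2) are at most*

$$\Big(\frac A2+\frac{BT}{24}\Big)\,e^{3LT/2}\,h^2 .$$

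The constants do not depend on the grid. This is Theorem 4.2 of Deng et al. with the proviso (3) removed. The bound vanishes when the trajectory has constant velocity, which is the ideal case that motivated FireFlow.

**Corollary 4.2.** *Under the same hypotheses, (3) holds. More precisely, with $C=A/2+BT/24$,*

$$\|k_{n-1}-v(X_n,t_n)\|\le \tfrac A2h+2LCe^{3LT/2}h^2 .$$

**Other Predictors:** The theorem of Deng et al. could also be read as allowing any predictor velocity that satisfies (3). The same argument covers this reading. The case $K=0$ below is the standard midpoint method.

**Proposition 4.3.** *Let $v$ be as in Theorem 4.1. In the formula for $Y_n$, replace $k_{n-1}$ by any vector $\hat v_n$ with $\|\hat v_n-v(X_n,t_n)\|\le Kh$. Then $\max_n\|X_n-x(t_n)\|=\mathcal O(h^2)$, with a constant depending only on $v$, $X_0$, $T$ and $K$.*

## 5. Example

A scalar example shows that both the power $h^2$ and an exponential factor are needed in Theorem 4.1.

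**Setup:** Let $\varphi$ be smooth and bounded, with $|\varphi'|\le1$ and $\varphi(z)=z$ on $[-1,1]$. Take $L>0$, $X_0=0$ and $v(X,t)=3t^2+L\varphi(X-t^3)$. Then $x(t)=t^3$, so $A$ and $B$ do not depend on $L$. Use a uniform grid so fine that Theorem 4.1 gives $|Y_n-x(m_n)|\le1$. Put $e_n=x(t_n)-X_n$.

**Convergence Rate:** Suppose that $e_n\ge0$ and $k_{n-1}\le u_{n-1}$, as holds for $n=0$. Since $x'$ is increasing,

$$x(m_n)-Y_n=e_n+\int_{t_n}^{m_n}\big(x'(s)-k_{n-1}\big)\,ds\ge e_n .$$

Hence $u_n-k_n\ge Le_n\ge0$, and

$$e_{n+1}=e_n+h(u_n-k_n)+\tfrac14h^3\ge(1+Lh)e_n+\tfrac14h^3 .$$

By induction, $e_N\ge h^2\big((1+Lh)^N-1\big)/(4L)$. As $h\to0$, this lower bound is asymptotic to $h^2(e^{LT}-1)/(4L)$.

## 6. Conclusion

In summed form, FireFlow is midpoint quadrature with one enlarged weight. Its second-order convergence follows from the quadrature error and the inequality $S_{n+1}\le(1+Lw_n)S_n$. No condition on the reused velocity, the step size or the step ratios is required. Appendix B describes the scope of the result.

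## A. Technical Proofs

### A.1. Proof of Proposition 3.1

*Proof.* Expand $x(t_{j+1})$ and $x(t_j)$ to second order about $m_j$ and subtract. The constant and quadratic terms cancel, and each remainder has norm at most $B(h_j/2)^3/6$. Thus

$$\|x(t_{j+1})-x(t_j)-h_ju_j\|\le Bh_j^3/24 .$$

Summing over $j<n$ gives $\|r_n\|\le BTh^2/24$. Next,

$$\tilde r_n-r_n=\int_{t_n}^{m_n}\big(x'(s)-x'(m_{n-1})\big)\,ds .$$

The interval has length at most $h/2$, and $|s-m_{n-1}|\le h$ on it. So $\|\tilde r_n-r_n\|\le Ah^2/2$. ∎

### A.2. Proof of Theorem 4.1

*Proof.* Since $v$ is $C^2$, the solution $x$ is $C^3$. By (1) and (4), the points $x(t)$, $X_n$ and $Y_n$ lie in the closed ball of radius $MT$ about $X_0$. On this ball $v(\cdot,t)$ is $L$-Lipschitz.

Subtract (5) from (4). Since $k_{-1}=u_{-1}$, and index $j\ge0$ has weight $h_j$ or $w_j$, the triangle inequality gives

$$\|X_n-x(t_n)\|\le S_n,\qquad \|Y_n-x(m_n)\|\le S_n,\tag{7}$$

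with $S_n$ as in (6). Hence, for $0\le n<N$,

$$S_{n+1}=S_n+w_n\|v(Y_n,m_n)-v(x(m_n),m_n)\|\le(1+Lw_n)S_n\le e^{Lw_n}S_n.\tag{8}$$

As $S_0=Ch^2$ and $\sum_{j<N}w_j\le 3T/2$, we get $S_n\le Ce^{3LT/2}h^2$ for all $n\le N$. ∎

### A.3. Proof of Corollary 4.2

*Proof.* Insert $u_{n-1}$ and $x'(t_n)=v(x(t_n),t_n)$. By (7), and because $S_n$ is nondecreasing,

$$\begin{aligned}\|k_{n-1}-v(X_n,t_n)\|&\le\|k_{n-1}-u_{n-1}\|+\|u_{n-1}-x'(t_n)\|+L\|x(t_n)-X_n\|\\&\le LS_N+\tfrac A2h+LS_N .\end{aligned}$$

Now use $S_N\le Ce^{3LT/2}h^2$. ∎

### A.4. Proof of Proposition 4.3

*Proof.* Since $\|\hat v_n\|\le M+KT$, all points lie within $(M+KT)T$ of $X_0$. Take $L$ on this larger ball, and define $S_n$ by (6) with $C'=C+K/2+A/4$ in place of $C$. The first bound in (7) holds as before. It gives $\|\hat v_n-u_{n-1}\|\le Kh+LS_n+Ah/2$. By (5),

$$\|Y_n-x(m_n)\|\le Ch^2+\sum_{j<n}h_j\|k_j-u_j\|+\tfrac h2\|\hat v_n-u_{n-1}\|\le\big(1+\tfrac{Lh}2\big)S_n .$$

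So (8) holds with $L'=L(1+LT/2)$ in place of $L$, and $S_n\le C'e^{3L'T/2}h^2$. ∎

## B. Limitations

Like the original theorem, the result concerns the discretization of one fixed velocity field. It does not cover the replacement of attention features during editing. For a trained network, $e^{3LT/2}$ may be far too large to certify the accuracy of an eight-step run. Section 5 shows that exponential growth in $LT$ does occur, but we do not claim that the coefficient $3/2$ is optimal.
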